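# Linear Coupling with Inexact Proximal Operator: Polylogarithmic Error Accumulation in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear coupling accelerates convex composite minimization in generic norms. When its proximal subproblems are solved to accuracy $\xi$ in function value, Zhou and Pan bound the resulting error after $T$ iterations by $O(\rho T\xi)$, where $\rho$ is the smoothness constant of the mirror map. In every $\ell_p$ norm with $p\ne2$, this constant grows polynomially with the dimension $d$. We give a variant of linear coupling that removes both polynomial factors under the same accuracy criterion. For all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, it attains the accelerated rate with $O_p(T)$ proximal calls and a dimension-free error term $O_p(\xi\log\log T)$. For the $\ell_1$ and nuclear norms, it uses $O(T\log^2d)$ calls and the error term is $O(\xi\log^2d\,\log^3T)$. These bounds follow from one theorem for uniformly convex geometries, which requires no smoothness of the mirror map. Tolerances of order $k^{-2-\zeta}$, for any $\zeta>0$, now preserve the $O(1/T^2)$ rate, and the exponent $2$ is optimal. We also treat strongly convex objectives in generic norms, with an error floor that is polylogarithmic in the condition number.

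## 1 INTRODUCTION

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d} f(x)\overset{\rm def}{=}g(x)+h(x),\tag{1}$$

where $g$ is convex and $L$-smooth with respect to a generic norm, and $h$ is closed, proper and convex. Accelerated methods solve (1) at the rate $O(1/T^2)$ [Nesterov, 2005, Tseng, 2008]. Linear coupling [Allen-Zhu and Orecchia, 2017] obtains this rate by combining a gradient step with a mirror step. Both steps involve a proximal operator of $h$, which for regularizers such as total variation is available only approximately.

Zhou and Pan [2022a] analyzed linear coupling when the subproblems of iteration $k$ are solved to accuracy $\xi_k$ in function value. For a mirror map $\psi$ that is $1$-strongly convex and $\rho$-smooth, with Bregman divergence $V_\psi$, their main theorem is

$$f(y_T)-f(x^\star)\le\frac{6}{(T+1)^2}\Big(LV_\psi(x^\star,x_0)+\sum_{k=1}^T(k+2)^2\xi_k+\Big(\sum_{k=1}^T\sqrt{2\rho(k+1)\xi_k}\Big)^2\Big).\tag{2}$$

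For a constant tolerance the error term is $O(\rho T\xi)$. This improves the $O(T^2\xi)$ terms of Schmidt et al. [2011], Lin et al. [2017] and Kulunchakov and Mairal [2019]. Noisy gradients are treated in [Zhou and Pan, 2022b]. Two difficulties remain.

1) Errors accumulate linearly in $T$, so the tolerances must decay like $k^{-3-\zeta}$ although the objective gap only decays like $k^{-2}$.

2) A mirror map can be both strongly convex and smooth with moderate constants only when the norm is close to Euclidean. For the $\ell_1$ norm one always has $\rho\ge d$, and for the entropy $\rho=\infty$.

We remove both difficulties. In the setting of the $O(1/T^2)$ rate, Theorem 1 gives

$$f(y_T)-f(x^\star)\le\frac{6LV_\psi(x^\star,x_0)+2\sum_{k=1}^T(k+1)W_k\xi_k}{(T+1)^2}$$

for every $1$-strongly convex $\psi$, with $W_k$ polylogarithmic in $k$ and independent of $\psi$. The theorem also covers $\ell_p$ norms with $p>2$. There even the first term of (2) depends on the dimension, and we obtain the optimal dimension-free rate $T^{-1-2/p}$.

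The improvement has three costs. We use longer proximal steps, which is unavoidable (Proposition 1). The average number of proximal calls per iteration is a constant that depends on the geometry, in place of two. Finally, we evaluate some conjugate gradient maps that involve neither $g$ nor $h$; they have closed forms in all our examples.

Other analyses use accuracy criteria that involve a dual vector, such as an approximate subgradient or a primal-dual gap. See Villa et al. [2013] and Barré et al. [2020] for the Euclidean case, and Yang and Toh [2021] and Contreras et al. [2024] for non-Euclidean settings. Our oracle returns only a primal point, and this is the main obstacle. With a smooth mirror map, an accurate primal point yields an accurate dual point through $\nabla\psi$. Without smoothness it does not. We compute the dual point by a short inner loop, and pay for the limited accuracy of that loop by modifying the mirror map in advance with an infimal convolution (Lemma 5).

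Several ingredients are borrowed. The outer update is that of Auslender and Teboulle [2006] and Tseng [2008]. Lemma 2 builds an inexact oracle in the style of Devolder et al. [2014]. The inner loops adapt generalized conditional gradient [Bach, 2015] and dual averaging [Nesterov, 2009]. Regularizing a conjugate is the smoothing device of Nesterov [2005]. Trees that limit the accumulation of noise are familiar from differential privacy [Dwork et al., 2010]. Restarts and uniformly convex regularizers go back to Nemirovskii and Nesterov [1985].

## 2 NOTATION AND PRELIMINARIES

We write $\|\cdot\|_*$ for the dual of the norm $\|\cdot\|$, and $F^*$ for the convex conjugate of $F$. Problem (1) has a minimizer $x^\star$, and $x_0\in\operatorname{dom}h$. Fix $q\ge2$, and put

$$r=\frac q{q-1}\in(1,2],\qquad \phi(w)=\|w\|_*^r,\qquad \kappa=\frac1q\Big(\frac23\Big)^{q-1}.$$

The setting of (2) corresponds to $q=r=2$.

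**Definition 1.** *A differentiable function $g$ is $L$-smooth if $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in\mathbb R^d$.*

**Definition 2.** *A closed proper convex function $\Psi$ is $\beta$-regular if*

$$\Psi(u)\ge\Psi(z)+\langle w,u-z\rangle+\frac{\beta^{1-q}}q\|u-z\|^q\qquad\forall u,z,\ \forall w\in\partial\Psi(z).\tag{3}$$

For $q=2$ this is $(1/\beta)$-strong convexity. We use the standard fact [Zălinescu, 2002, Section 3.5] that (3) holds if and only if $P=\Psi^*$ is finite, differentiable and satisfies

$$P(w+s)\le P(w)+\langle\nabla P(w),s\rangle+\frac\beta r\phi(s)\qquad\forall w,s.\tag{4}$$

Each inequality is obtained from the other by taking conjugates.

**Assumption 1.** *There is a constant $\Omega\ge1$ and, for every $c\in\mathbb R^d$, a $1$-regular function $\omega_c$, called the kernel, such that $0\le\omega_c(z)\le\frac\Omega q\|z-c\|^q$ for all $z$.*

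The assumption limits the growth of $\omega_c$ around its center and requires no smoothness. Two examples with $q=2$ are as follows.

- 1) If $\psi$ is $1$-strongly convex and $\rho$-smooth on $\mathbb R^d$, take $\omega_c=V_\psi(\cdot,c)$ and $\Omega=\rho$. This is the setting of (2).
- 2) For the $\ell_p$ norm with $1<p\le2$, take $\omega_c=\frac1{2(p-1)}\|\cdot-c\|_p^2$ and $\Omega=\frac1{p-1}$.

The second constant is dimension-free, whereas every $\psi$ as in the first example has $\rho\ge d^{|2/p-1|}$ in the $\ell_p$ norm, $1\le p<\infty$. This follows from the usual random-sign argument. Let $v$ be uniform on $\{\pm1\}^d$ and put $m=2(\mathbb E\psi(v)-\psi(0))$. Expanding $\psi$ around $0$ gives $d^{2/p}\le m\le\rho d^{2/p}$. Adding the coordinates of $v$ one at a time gives $d\le m\le\rho d$.

Our sharpest bound uses one more property, the uniform convexity of the dual norm.

**Assumption 2.** *There are $\sigma\in(0,1]$ and $\gamma\ge2$ such that $\|\frac{w+w'}2\|_*\le1-\sigma\|w-w'\|_*^\gamma$ whenever $\|w\|_*,\|w'\|_*\le1$.*

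The distance to the solution is measured by an arbitrary $1$-regular function $V:\mathbb R^d\to[0,\infty]$ with $V(x_0)=0$ and $V(x^\star)<\infty$. One may take $V=\omega_{x_0}$. For $q=2$ one may also take $V=V_\psi(\cdot,x_0)$ for any closed $1$-strongly convex mirror map, including the entropy on the simplex.

## 3 LINEAR COUPLING WITH INEXACT PROXIMAL OPERATOR

Assumption 1 is in force from now on. The method accesses $h$ only through the subproblems

$$\min_z\ \langle s,z\rangle+h(z)+\frac1{2\eta}\|z-c\|^2,\tag{5}$$

$$\min_z\ \langle s,z\rangle+h(z)+\frac1\eta\,\omega_c(z).\tag{6}$$

When $\omega_c=V_\psi(\cdot,c)$, these are the gradient and mirror subproblems of Zhou and Pan [2022a], with the step size $\eta$ chosen by the method.

For a parameter $\alpha>0$, let

$$a_k=\alpha(k+1),\qquad A_k=\sum_{i=1}^ka_i=\frac{\alpha k(k+3)}2,\qquad\tau_k=\frac{a_k}{A_k}.$$

Iteration $k$ queries the gradient at a point $x_k$ and produces the lower model

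$$Q_k(u)=a_k\big[g(x_k)+\langle\nabla g(x_k),u-x_k\rangle+h(u)\big]\le a_kf(u).$$

For a finite set $I$ of iterations, write $Q_I=\sum_{k\in I}Q_k$ and $a_I=\sum_{k\in I}a_k$.

A *schedule* is a binary tree whose nodes are intervals of integers. The root is $\{1,2,\dots\}$, and every singleton is a leaf at finite depth. Every other node $N$ splits into a finite initial segment $I$, its left child, and the remainder $J$, its right child. Such a node carries a number $\theta>0$. We require these numbers to sum to at most $1/5$ along every path from the root.

Algorithm 1 traverses the tree from left to right. It takes a gradient step at each leaf, and a mirror step for the whole block $I$ when it passes from $I$ to $J$. Each node receives a potential $\Psi_N$, stored through its conjugate $P_N$.

---

**Algorithm 1** Linear coupling on a tree

Set $y_0=x_0$ and call $\mathrm{Run}(\text{root},V^*)$. Stop once $y_T$ has been computed.

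$\mathrm{Run}(N,P_N)$:

1. Set $c=\nabla P_N(0)$.
2. **If** $N=\{k\}$:
   - Set $x_k=\tau_kc+(1-\tau_k)y_{k-1}$.
   - Find a $\xi_k$-suboptimal solution $z_k$ of (5) with $s=\nabla g(x_k)$ and $\eta=1/(L\tau_k)$.
   - Set $y_k=\tau_kz_k+(1-\tau_k)y_{k-1}$.
3. **Otherwise**, let $N$ have children $I,J$ and parameter $\theta$:
   - Set $\bar P(w)=P_N((1+\theta)w)/(1+\theta)$.
   - Call $\mathrm{Run}(I,\ \bar P+\theta\omega_0^*)$.
   - Compute a certificate $\hat w$ (Definition 3) by Lemma 3 or Lemma 4.
   - Call $\mathrm{Run}(J,\ \bar P(\hat w+\cdot)-\bar P(\hat w))$.

---

Up to a constant, each $P_N$ is a finite sum of shifted and rescaled copies of $V^*$ and $\omega_0^*$. We assume that $\nabla V^*$, $\nabla\omega_0^*$ and maximizers of $\langle z,\cdot\rangle-\phi$ can be evaluated.

### 3.1 THE $\xi_k$-SUBOPTIMAL SOLUTION

A point is *$\xi$-suboptimal* for (5) or (6) if its objective value exceeds the minimum by at most $\xi$. The coefficient of $h$ is $1$, so this is the criterion used in (2), with the same normalization. The oracle may return any such point. We take the tolerances $\xi_1\ge\xi_2\ge\dots\ge0$ to be nonincreasing. For other sequences, our bounds hold with $\max_{k\le i\le T}\xi_i$ in place of $\xi_k$.

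At an internal node, with $c,\theta,I,\bar P$ as in Algorithm 1, define

$$\lambda=\frac{2^{1-q}\theta}\Omega,\qquad\nu=\frac{\theta\,\Omega^{1-r}}r,\qquad\chi=6\big(\Omega^2\theta^{-q}\big)^{r-1},\qquad\delta=a_I\,\xi_{\max I}.$$

The mirror step is governed by the concave function

$$G(w)=\min_z\big\{Q_I(z)+\lambda\omega_c(z)+\langle w,z\rangle\big\}-\bar P(w).\tag{7}$$

After division by $a_I$, the minimization in (7) is an instance of (6) with $\eta=a_I/\lambda$. One call with tolerance $\xi_{\max I}$ therefore returns a point $z(w)$ that attains the minimum in (7) up to $\delta$. It needs no new gradient of $g$. We write $e(w)=z(w)-\nabla\bar P(w)$.

**Definition 3.** *For $E\ge0$, a vector $\hat w$ is an $E$-certificate if $G(\hat w)\ge G(w)-\nu\phi(w)-E\delta$ for all $w$.*

## 4 CONVERGENCE ANALYSIS

Section 4.1 shows how to compute certificates from suboptimal solutions. Sections 4.2 and 4.3 derive the rates for convex and strongly convex $g$.

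### 4.1 PROPERTIES OF SUBOPTIMAL SOLUTION

The first lemma shows that the potentials remain uniformly convex at every depth. It holds for any choice of the vectors $\hat w$.

**Lemma 1.** *At every node, $\Psi_N=P_N^*$ is $\frac32$-regular and $\Psi_N(u)\ge\kappa\|u-c\|^q$ for all $u$. At an internal node, $\bar\Psi=\bar P^*$ is $\frac32$-regular, and*

$$\Psi_I\le\bar\Psi\le\bar\Psi+\lambda\omega_c\le\Psi_N.\tag{8}$$

See Appendix A.1 for the proof. A single oracle call then gives a two-sided model of $G$.

**Lemma 2.** *For every $w$ there is an affine function $M$ with gradient $e(w)$ such that*

$$M(w')-\nu\chi\,\phi(w'-w)-2\delta\le G(w')\le M(w')\qquad\forall w'.\tag{9}$$

This is proved in Appendix A.2. The next two lemmas turn such models into certificates. Each uses $K$ oracle calls. The first needs only Assumption 1.

**Lemma 3.** *Let $K=\lceil4\cdot36^{q-1}\Omega^2\theta^{-q}\rceil$ and $w_0=0$. For $t=1,\dots,K$, set*

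$$v_t\in\operatorname*{argmax}_v\Big\{t\langle e(w_{t-1}),v\rangle-\frac{\nu K}2\phi(v)\Big\},\qquad w_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}v_t.$$

*Then $w_K$ is a $K$-certificate.*

**Lemma 4.** *Under Assumption 2, let $\hat\sigma=\sigma(4\chi)^{-\gamma/r}$, $K=\lceil32(q-1)\chi/\hat\sigma^2\rceil$ and $w_0=0$. For $t=1,\dots,K$, set*

$$w_t\in\operatorname*{argmax}_w\Big\{\sum_{i=1}^t\langle e(w_{i-1}),w\rangle-\frac{\nu(K+t)}2\phi(w)\Big\}.$$

*Then $\frac1K\sum_{t=1}^Kw_t$ is a $2$-certificate.*

Appendices A.3 and A.4 contain the proofs. A certificate need not nearly maximize $G$, because of the term $\nu\phi(w)$. Algorithm 1 pays for this term by adding $\theta\omega_0^*$ to the conjugate potential of the left child. The result is an inequality in which $h$ has been absorbed into an explicit potential.

**Lemma 5.** *If $\hat w$ is an $E$-certificate at the node $N$, then*

$$\inf_z\{Q_I(z)+\Psi_I(z)\}+\Psi_J(u)\le Q_I(u)+\Psi_N(u)+E\delta\qquad\forall u.\tag{10}$$

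See Appendix A.5.

### 4.2 CONVERGENCE RATES OF CONVEX $g$

If $q=2$, set $\alpha=1/(3L)$ and $S=0$. If $q>2$, fix the horizon $T$ and a positive number $D\ge V(x^\star)$, and set

$$\alpha=\frac\kappa L\Big(\frac DT\Big)^{1-2/q},\qquad S=\frac{\kappa D}T.$$

Applying (10) throughout the tree charges each tolerance only at the left turns on the path to its leaf.

**Lemma 6.** *Suppose that each internal node $N$ uses an $E_N$-certificate. Let $U_k=1+\sum_NE_N$, where the sum is over the nodes whose left child contains $k$. Then*

$$A_T\big(f(y_T)-f(x^\star)\big)\le V(x^\star)+TS+\sum_{k=1}^Ta_kU_k\xi_k.\tag{11}$$

The proof is in Appendix B.1.

We now specify two schedules. In both, the node $[2^j,\infty)$, for $j\ge0$, has left child $[2^j,2^{j+1})$, called *epoch $j$*, and has parameter

$$\theta=\frac{(j+1)^{-1-1/q}}{10(q+1)}.$$

Finite nodes are split according to sizes $n_0=1$ and $n_{l+1}=m_ln_l$. A node with $n_l<|N|\le n_{l+1}$ has *rank $l$*, and its left child consists of its first $n_l$ elements.

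- **Schedule A** takes $m_l=2$ and uses Lemma 3 at all internal nodes. A node of rank $l$ in epoch $j$ has $\theta=\max\{\frac1{20j},\frac{2^{-l/(2q)}}{80q}\}$.
- **Schedule B** takes $m_l=1+\lfloor n_l^{1/(4\gamma+4)}\rfloor$ and uses Lemma 4 at all internal nodes. A node of rank $l$ has $\theta=\frac1{20m_l(l+1)^2}$.

**Theorem 1.** *Run Algorithm 1 in one of the following two settings, where $C_q$ is a constant depending only on $q$.*

*(A) Assumption 1 holds, Schedule A is used, and $W_k=C_q\Omega^2\log_2^{q+1}(2k)$.*

*(B) Assumptions 1 and 2 hold, Schedule B is used, and $W_k=7+8(\gamma+1)\log_2\log_2(2k)$.*

*If $q=2$, then for all $T\ge1$,*

$$f(y_T)-f(x^\star)\le\frac{6LV(x^\star)+2\sum_{k=1}^T(k+1)W_k\xi_k}{(T+1)^2}.\tag{12}$$

*If $q>2$, then at the chosen horizon,*

$$f(y_T)-f(x^\star)\le\frac{2q(3/2)^qLD^{2/q}}{T^{1+2/q}}+\frac{2\sum_{k=1}^T(k+1)W_k\xi_k}{(T+1)^2}.\tag{13}$$

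*Computing $y_T$ takes $T$ gradients of $g$. It takes at most $C_q\Omega^2T$ proximal calls in setting (A), and at most $C(q,\Omega,\sigma,\gamma)\,T$ in setting (B).*

Appendix B.2 proves the theorem.

**Remark 1.** With $V=V_\psi(\cdot,x_0)$, the first terms of (12) and (2) agree, including the constant. For $\ell_q$ norms and $T\le d$, the first term of (13) is optimal up to a factor depending on $q$, even with exact proximal steps [Guzmán and Nemirovski, 2015].

**Corollary 1.** *If $\xi_k\le\xi$ for all $k$, the error terms in (12) and (13) are at most $2W_T\xi$.*

Indeed, $W_k\le W_T$ and $\sum_{k\le T}(k+1)\le(T+1)^2$.

**Remark 2.** The corresponding term of Zhou and Pan [2022a, Corollary 1] has order $\rho T\xi$, which is at least $d^{|2/p-1|}T\xi$ in the $\ell_p$ norm. With their kernel $V_\psi$, setting (A) gives $O(\rho^2\xi\log^3T)$. With the kernels of Section 5, the polynomial dependence on $d$ disappears as well.

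**Corollary 2.** *Let $q=2$ and $\zeta>0$. The rate $O(1/T^2)$ holds if $\xi_k=O(k^{-2}\log^{-4-\zeta}(2k))$ in setting (A), or if $\xi_k=O(k^{-2}\log^{-1-\zeta}(2k))$ in setting (B).*

In both cases the series in (12) converges. An elementary example, given in Appendix B.3, shows what is possible for any method.

**Proposition 1.** *Let $d=1$, $g=0$, $x_0=0$, $\omega_c(z)=\frac12(z-c)^2$ and $R,\xi>0$. Consider a deterministic method that accesses $h$ only through (5) and (6), with tolerances at least $\xi$ and step sizes at most $\bar\eta\in(0,\infty]$. For some $h$ with $|x^\star|=R$ and some valid oracle, its objective gap is at least $\max\{\xi/2,\ R\sqrt{2\xi/\bar\eta}\}$.*

**Remark 3.** The first bound shows that Corollary 1 is optimal up to a factor $O(W_T)$, and that the exponent $2$ in Corollary 2 cannot be lowered. The algorithm behind (2) has $\bar\eta=(T+1)/(2L)$. By the second bound, it can guarantee the rate $O(1/T^2)$ only if $\xi_T=O(T^{-3})$. A sharper analysis of that algorithm therefore cannot give Corollary 2.

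### 4.3 CONVERGENCE RATES OF STRONGLY CONVEX $g$

Zhou and Pan [2022a] treat strongly convex $g$ in the Euclidean norm and ask about other norms. Restarting Algorithm 1 gives the following result.

**Theorem 2.** *Let $q=2$, let $g$ be $\mu$-strongly convex with respect to $\|\cdot\|$, and put $n=\lceil\sqrt{12\Omega L/\mu}\rceil$. In either setting of Theorem 1, let $\bar x_0=x_0$. Obtain $\bar x_i$ by running $n$ iterations from $\bar x_{i-1}$, with $V=\omega_{\bar x_{i-1}}$ and constant tolerance $\xi^{(i)}$. Then*

$$f(\bar x_m)-f(x^\star)\le2^{-m}\big(f(x_0)-f(x^\star)\big)+2W_n\sum_{i=1}^m2^{i-m}\xi^{(i)}.\tag{14}$$

See Appendix B.4. Summing the geometric series gives the error floor.

**Corollary 3.** *If $\xi^{(i)}\le\xi$ for all $i$, then after $T=mn$ gradients the objective gap is at most $2^{-T/n}(f(x_0)-f(x^\star))+4W_n\xi$.*

**Remark 4.** The Euclidean floor of Zhou and Pan [2022a, Corollary 3] is $(3+24\rho)\sqrt{L/\mu}\,\xi$. Ours is polylogarithmic in $L/\mu$ in setting (A) and doubly logarithmic in setting (B). Our contraction exponent is smaller than their Euclidean one by a factor $O(\sqrt\Omega)$. We do not determine whether this factor is necessary.

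## 5 EXAMPLES

### 5.1 THE $\ell_p$ AND SCHATTEN-$p$ NORMS

Both families satisfy the following inequalities [Ball et al., 1994]:

$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2\qquad(1<p\le2),$$

$$\tfrac12\big(\|x+y\|_p^p+\|x-y\|_p^p\big)\ge\|x\|_p^p+\|y\|_p^p\qquad(2\le p<\infty).$$

Take $q=\max\{2,p\}$ and $\omega_c=\frac\Omega q\|\cdot-c\|_p^q$. For $p\le2$, the first inequality gives Assumption 1 with $\Omega=1/(p-1)$. For $p>2$, the second gives it with $\Omega=2^{p-1}$, since a Bregman divergence is at least twice the Jensen gap at the midpoint. The same inequalities for the dual exponent give Assumption 2, with $\gamma=\max\{2,p/(p-1)\}$ and $\sigma$ depending only on $p$.

Given $R\ge\|x_0-x^\star\|_p$, take $V=\omega_{x_0}$ and $D=\Omega R^q/q$. With tolerance $\xi$ and $O_p(T)$ proximal calls, setting (B) yields

$$f(y_T)-f(x^\star)=O_p\Big(\frac{LR^2}{T^{1+2/\max\{2,p\}}}+\xi\log\log(4T)\Big)$$

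in every dimension.

### 5.2 THE $\ell_1$ AND NUCLEAR NORMS

For $d\ge3$, put $p=1+1/\ln d$. Then $\|x\|_1/\mathrm e\le\|x\|_p\le\|x\|_1$. Hence $\omega_c=\frac\Omega2\|\cdot-c\|_p^2$ satisfies Assumption 1 for the $\ell_1$ norm, with $q=2$ and $\Omega=\mathrm e^2\ln d$. The nuclear norm is handled in the same way with the Schatten-$p$ norm.

For instance, suppose that $\operatorname{dom}h$ lies in the simplex and $x_0$ is its center. Let $V$ be the Kullback–Leibler divergence from $x_0$, for which (2) is vacuous. With $O(T\log^2d)$ proximal calls, setting (A) gives

$$f(y_T)-f(x^\star)\le\frac{6L\ln d}{(T+1)^2}+O\big(\xi\log^2d\,\log^3(2T)\big).$$

The subproblems (6) use the $\ell_p$ kernel here. The entropy enters only through the softmax map $\nabla V^*$.

## 6 CONCLUSION

In uniformly convex geometries, acceleration requires proximal subproblems to be solved only to the final target accuracy, up to polylogarithmic factors. This holds without a smooth mirror map and without dual information from the solver. Our results bound the number and accuracy of oracle calls. We have not optimized the constants, and we make no claim about running time, since long steps can be harder for a particular inner solver. The optimal logarithmic factors for the $\ell_1$ norm remain open.

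## A PROOFS FOR SECTION 4.1

### A.1 PROOF OF LEMMA 1

The functions $V^*$ and $\omega_0^*$ vanish at $0$ and satisfy (4) with constant $1$. Suppose that $P_N(0)=0$ and that $P_N$ satisfies (4) with a constant $\beta\ge1$. Then $\bar P$, $P_I$ and $P_J$ are convex and vanish at $0$. The functions $\bar P$ and $P_J$ satisfy (4) with constant $\beta(1+\theta)^{r-1}$, and $P_I$ does so with constant $\beta(1+\theta)^{r-1}+\theta$. Both constants are at most $\beta(1+2\theta)$. By induction along a path, all constants are at most $\exp(2/5)<3/2$.

Thus $\Psi_N$ and $\bar\Psi=\Psi_N/(1+\theta)$ are $\frac32$-regular. Both have minimum value $0$, attained at $c=\nabla P_N(0)$. By (3), both are at least $\kappa\|\cdot-c\|^q$. Since $\theta\kappa\ge\lambda\Omega/q$, Assumption 1 gives

$$\Psi_N=\bar\Psi+\theta\bar\Psi\ge\bar\Psi+\lambda\omega_c\ge\bar\Psi.$$

Conjugating the inequality $\omega_0\le\frac\Omega q\|\cdot\|^q$ gives

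$$\theta\omega_0^*\ge\nu\phi\ge0.\tag{15}$$

Hence $P_I\ge\bar P$, and so $\Psi_I\le\bar\Psi$. ∎

### A.2 PROOF OF LEMMA 2

Put $F=Q_I+\lambda\omega_c$, so that $G(w)=-F^*(-w)-\bar P(w)$. As $\omega_c$ is finite everywhere, the subdifferential sum rule shows that $F$ is $\lambda^{1-r}$-regular. Note that $\lambda^{1-r}=2(\Omega/\theta)^{r-1}$.

Let $z=z(w)$ and define

$$M(w+s)=F(z)+\langle w,z\rangle-\bar P(w)+\langle e(w),s\rangle.$$

Using $z$ in the minimum in (7), together with the convexity of $\bar P$, gives $G\le M$.

Let $z^\circ=\nabla F^*(-w)$ be the exact minimizer in (7). Suboptimality and (3) give $M(w)\le G(w)+\delta$ and $\frac\lambda q\|z-z^\circ\|^q\le\delta$. Young's inequality then yields

$$\langle z-z^\circ,s\rangle\le\delta+\frac{\lambda^{1-r}}r\phi(s).$$

Applying (4) to $F^*$ and $\bar P$, we obtain

$$\begin{aligned}G(w+s)&\ge G(w)+\langle z^\circ-\nabla\bar P(w),s\rangle-\frac{\lambda^{1-r}+3/2}r\phi(s)\\&\ge M(w+s)-2\delta-\frac{2\lambda^{1-r}+3/2}r\phi(s).\end{aligned}$$

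Since $\Omega/\theta\ge1$, the last coefficient is at most $\frac6r(\Omega/\theta)^{r-1}=\nu\chi$. ∎

### A.3 PROOF OF LEMMA 3

Let $M_t$ be the model of Lemma 2 at $w_{t-1}$. Put $B_t=t(t+1)/2$ and $b=\nu K/2$. Then $B_tw_t=B_{t-1}w_{t-1}+tv_t$. The choice of $K$ gives $(K/4)^{r-1}\ge6\chi$. Hence, for $t\le K$,

$$\begin{aligned}B_t\nu\chi\,\phi(w_t-w_{t-1})&=\nu\chi\,t\Big(\frac2{t+1}\Big)^{r-1}\phi(v_t-w_{t-1})\\&\le\nu\chi\,4^{r-1}K^{2-r}\big(\phi(v_t)+\phi(w_{t-1})\big)\\&\le\frac b3\big(\phi(v_t)+\phi(w_{t-1})\big).\end{aligned}$$

Fix $w$. The definition of $v_t$ and the inequality $M_t\ge G$ give

$$\begin{aligned}B_tM_t(w_t)&=B_{t-1}M_t(w_{t-1})+tM_t(v_t)\\&\ge B_{t-1}G(w_{t-1})+tG(w)-b\phi(w)+b\phi(v_t).\end{aligned}$$

Combine these two estimates with the lower bound in (9), and sum over $t$:

$$B_KG(w_K)\ge B_KG(w)-Kb\,\phi(w)+\frac b3\sum_{t=1}^K\big(2\phi(v_t)-\phi(w_{t-1})\big)-2\delta\sum_{t=1}^KB_t.$$

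By convexity, $\phi(w_t)\le B_t^{-1}\sum_{i\le t}i\,\phi(v_i)$ for $t\ge1$. Since $\sum_{t\ge i}B_t^{-1}=2/i$ and $w_0=0$, the sum multiplied by $b/3$ is nonnegative. Finally, $Kb/B_K\le\nu$ and $2\sum_{t\le K}B_t/B_K=2(K+2)/3\le K$. Dividing by $B_K$ completes the proof. ∎

### A.4 PROOF OF LEMMA 4

Let $\Gamma(w,w')=\frac12(\phi(w)+\phi(w'))-\phi(\frac{w+w'}2)\ge0$. We first show that

$$\chi\,\phi(w-w')\le K\,\Gamma(w,w')+\tfrac14\big(\phi(w)+\phi(w')\big)\qquad\forall w,w'.\tag{16}$$

By homogeneity and symmetry, we may assume that $\|w\|_*=1$ and $b=\|w'\|_*\le1$. If $\chi\phi(w-w')\le\frac14$, then (16) holds. Otherwise $\|w-w'\|_*\ge(4\chi)^{-1/r}$. Put $m=\frac{1+b}2$ and $n=\|\frac{w+w'}2\|_*$. The triangle inequality and Assumption 2 give $n\le\min\{m,1-\hat\sigma\}$.

The function $t\mapsto t^r$ is $(r-1)$-strongly convex on $[0,1]$, and $m^r-n^r\ge m^{r-1}(m-n)\ge\frac{m-n}2$. Therefore

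$$\Gamma(w,w')=\Big(\frac{1+b^r}2-m^r\Big)+(m^r-n^r)\ge\frac{(r-1)(1-b)^2}8+\frac{m-n}2.$$

Either $1-b\ge\hat\sigma$ or $m-n\ge\hat\sigma/2$. As $\hat\sigma\le1$, both cases give $\Gamma(w,w')\ge(r-1)\hat\sigma^2/8$. Thus $K\Gamma(w,w')\ge4\chi\ge\chi\phi(w-w')$, which proves (16).

Let $M_t$ be the model of Lemma 2 at $w_{t-1}$, and put

$$H_t=\sum_{i=1}^tM_i-\frac{\nu(K+t)}2\phi.$$

For $t\ge0$ the point $w_t$ maximizes $H_t$, and $H_0(w_0)=0$. Comparing $H_{t-1}(w_{t-1})$ with the value of $H_{t-1}$ at $\frac12(w_{t-1}+w_t)$ gives

$$H_{t-1}(w_t)\le H_{t-1}(w_{t-1})-\nu K\,\Gamma(w_t,w_{t-1}).$$

By (9) and (16),

$$\begin{aligned}H_t(w_t)-H_{t-1}(w_{t-1})&\le M_t(w_t)-\tfrac\nu2\phi(w_t)-\nu K\,\Gamma(w_t,w_{t-1})\\&\le G(w_t)+2\delta+\tfrac\nu4\big(\phi(w_{t-1})-\phi(w_t)\big).\end{aligned}$$

Summing over $t$, we obtain for every $w$

$$K\big(G(w)-\nu\phi(w)\big)\le H_K(w)\le H_K(w_K)\le\sum_{t=1}^KG(w_t)+2K\delta.$$

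The claim follows from the concavity of $G$. ∎

### A.5 PROOF OF LEMMA 5

Let $F=Q_I+\lambda\omega_c$. By Definition 3 and (15),

$$G(\hat w)+E\delta\ge\sup_w\{G(w)-\theta\omega_0^*(w)\}=\sup_w\{-F^*(-w)-P_I(w)\}.$$

The functions $F$ and $\Psi_I$ are closed, proper and convex, and their conjugates are finite everywhere. By Fenchel duality [Rockafellar, 1970, Theorem 31.1], the last supremum equals $\inf(F+\Psi_I)$, which is at least $\inf(Q_I+\Psi_I)$.

Conjugating the definition of $P_J$ gives $\Psi_J(u)=\bar\Psi(u)-\langle\hat w,u\rangle+\bar P(\hat w)$. By (7) and (8),

$$G(\hat w)+\Psi_J(u)\le Q_I(u)+\lambda\omega_c(u)+\bar\Psi(u)\le Q_I(u)+\Psi_N(u).$$

The two estimates together give (10). ∎

## B PROOFS FOR SECTIONS 4.2 AND 4.3

### B.1 PROOF OF LEMMA 6

Put $\Delta_k=A_kf(y_k)-A_{k-1}f(y_{k-1})$, and consider the leaf $\{k\}$ with center $c$. Since $y_k-x_k=\tau_k(z_k-c)$, smoothness gives

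$$f(y_k)\le\frac{Q_k(y_k)}{a_k}+\frac{L\tau_k^2}2\|z_k-c\|^2.$$

We use the convexity of $Q_k$, the bound $Q_k\le a_kf$, and the suboptimality of $z_k$. For every $u$ they give

$$\Delta_k\le Q_k(z_k)+\frac{La_k\tau_k}2\|z_k-c\|^2\le Q_k(u)+\frac{La_k\tau_k}2\|u-c\|^2+a_k\xi_k.$$

Here $\frac{a_k\tau_k}2=\frac{\alpha(k+1)^2}{k(k+3)}\le\alpha$. Moreover, $L\alpha t^2\le\kappa t^q+S$ for all $t\ge0$. For $q=2$ this is an equality. For $q>2$ it follows from $b^{q-2}t^2\le t^q+b^q$ with $b=(D/T)^{1/q}$. Lemma 1 now gives

$$\Delta_k-S-a_k\xi_k\le Q_k(u)+\Psi_{\{k\}}(u).\tag{17}$$

For a node $N$, let $N_T=N\cap[1,T]$. Define $U_k^N$ like $U_k$, counting only the nodes of the subtree rooted at $N$. We claim that whenever $N_T\ne\emptyset$,

$$\sum_{k\in N_T}\big(\Delta_k-S-a_kU_k^N\xi_k\big)\le Q_{N_T}(u)+\Psi_N(u)\qquad\forall u.\tag{18}$$

There are finitely many such nodes, so we may use induction from the leaves, where (18) is (17). Let $N$ have children $I$ and $J$.

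- If $J_T=\emptyset$, the claim follows from (18) for $I$, because $\Psi_I\le\Psi_N$ and $U_k^I\le U_k^N$.
- Otherwise $I_T=I$. Take the infimum over $u$ in (18) for $I$, add (18) for $J$, and apply Lemma 5. The additional error is $E_N\delta\le E_N\sum_{k\in I}a_k\xi_k$, since the tolerances are nonincreasing. As $U_k^N=U_k^I+E_N$ on $I$ and $U_k^N=U_k^J$ on $J$, this proves (18) for $N$.

At the root, take $u=x^\star$. Then $\sum_{k\le T}\Delta_k=A_Tf(y_T)$ and $Q_k(x^\star)\le a_kf(x^\star)$ give (11). ∎

### B.2 PROOF OF THEOREM 1

**Structure of the tree.** At a node of rank $l$, a move to the right reduces the size by $n_l$. A move to the left reaches a leaf or a node of smaller rank. A path therefore contains at most $m_l-1$ nodes of rank $l$, and turns left at no more than one of them. It also turns left at no more than one infinite node.

In particular, the left children of the nodes of rank $l$ are disjoint, and each has size $n_l$. Before $y_T$ is produced, certificates are thus computed at no more than $T/n_l$ nodes of rank $l$. They are computed at an infinite node $[2^j,\infty)$ only if $2^j\le T$.

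The parameters of the infinite nodes sum to at most $1/10$, because $\sum_{i\ge1}i^{-1-1/q}\le q+1$.

**Schedule A.** Epoch $j$ contains the ranks $0,\dots,j-1$, each at most once on a path. Since $\sum_{l\ge0}2^{-l/(2q)}\le4q$, their parameters sum to at most $\frac1{20}+\frac1{20}$. Hence the total on any path is at most $1/5$.

In Lemma 3 we have $K\le36^q\Omega^2\theta^{-q}$. This is $O_q(\Omega^2\min\{j^q,2^{l/2}\})$ at a node of rank $l$ in epoch $j$, and $O_q(\Omega^2(j+1)^{q+1})$ at the node $[2^j,\infty)$. If $k$ lies in epoch $j$, then $j+1\le\log_2(2k)$, so

$$U_k=O_q\big(\Omega^2\log_2^{q+1}(2k)\big).$$

The number of proximal calls is

$$T+O_q(\Omega^2)\Big(T\sum_{l\ge0}2^{-l/2}+\log_2^{q+2}(2T)\Big)=O_q(\Omega^2T).$$

Choose $C_q$ to cover both bounds.

**Schedule B.** The parameters of the finite nodes on a path sum to at most $\frac1{20}\sum_{l\ge0}(l+1)^{-2}<\frac1{10}$, so the total is again at most $1/5$.

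Put $b=4\gamma+4$. We have $n_1=2$ and $n_{l+1}\ge n_l^{1+1/b}$. Hence $\log_2n_l\ge(1+1/b)^{l-1}\ge2^{(l-1)/b}$ for $l\ge1$. A rank $l$ that occurs in the epoch of $k$ satisfies $n_l<k$, so there are at most $2+b\log_2\log_2(2k)$ such ranks. Every certificate has $E_N=2$. Counting the infinite node as well,

$$U_k\le1+2\big(3+b\log_2\log_2(2k)\big)=W_k.$$

In the rest of this step, constants depend on $q,\Omega,\sigma,\gamma$. Since $\chi$ is proportional to $\theta^{-r}$ and $\hat\sigma$ to $\theta^\gamma$, Lemma 4 uses $K=O(\theta^{-r-2\gamma})=O(\theta^{-b/2})$ calls. At rank $l$ we have $m_l\le2n_l^{1/b}$, so $K=O(n_l^{1/2}(l+1)^b)$. As $n_l\ge2^l$, the finite nodes use

$$O\Big(T\sum_{l\ge0}2^{-l/2}(l+1)^b\Big)=O(T)$$

calls. The infinite nodes use a number of calls that is polylogarithmic in $T$.

**The rates.** In both settings $U_k\le W_k$. Divide (11) by $A_T\ge\alpha(T+1)^2/2$. For $q=2$, the values $\alpha=1/(3L)$ and $S=0$ give (12). For $q>2$ we have $V(x^\star)+TS\le\frac43D$, because $\kappa\le\frac13$. Then

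$$\frac{8D}{3\alpha T^2}=\frac8{3\kappa}\cdot\frac{LD^{2/q}}{T^{1+2/q}}\le\frac{2q(3/2)^qLD^{2/q}}{T^{1+2/q}},$$

which gives (13). ∎

### B.3 PROOF OF PROPOSITION 1

Let $h_0$ be the indicator function of $[-R,R]$. Put $h_\pm(z)=h_0(z)\pm bz$, where $b=\max\{\xi/(2R),\sqrt{2\xi/\bar\eta}\}$. Answer every query with the exact solution for $h_0$. By strong convexity of the subproblem, the suboptimality of this answer for $h_\pm$ is at most

$$\max_{0\le t\le2R}\Big\{bt-\frac{t^2}{2\eta}\Big\}\le\min\Big\{2bR,\frac{\eta b^2}2\Big\}\le\xi.$$

The method therefore returns the same point $y$ for $h_+$ and $h_-$. If $|y|>R$, the gap is infinite. Otherwise the two gaps are $b(R\pm y)$, and one of them is at least $bR$. ∎

### B.4 PROOF OF THEOREM 2

Let $\mathcal E_i=f(\bar x_i)-f(x^\star)$. Assumption 1 and the strong convexity of $f$ give

$$\omega_{\bar x_{i-1}}(x^\star)\le\frac\Omega2\|x^\star-\bar x_{i-1}\|^2\le\frac\Omega\mu\mathcal E_{i-1}.$$

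By (12) and Corollary 1,

$$\mathcal E_i\le\frac{6L\Omega}{\mu n^2}\mathcal E_{i-1}+2W_n\xi^{(i)}\le\frac12\mathcal E_{i-1}+2W_n\xi^{(i)}.$$

Iterating this inequality gives (14). ∎
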